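# The Query Complexity of Empirical Minimax Excess Risk Optimization with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical Minimax Excess Risk Optimization (MERO) when the $m$ groups are $n$-element subsets of one pool of samples. Yu et al. (2024) solve empirical MERO at nearly the cost at which they solve empirical Group Distributionally Robust Optimization (GDRO), and both costs are linear in $m$. For GDRO, sharing samples is known to remove this factor. We determine how much sharing helps for MERO, for **every** such family of groups. With smooth convex losses in general Bregman setups, the query complexity is
$$\max_{\varepsilon\le\eta\le1}\ \mathcal N(\eta)\cdot\min\Big\{\frac{\eta}{\varepsilon^2},\ n+\sqrt{\frac n\varepsilon}\Big\},$$
where $\mathcal N$ is the packing number of the family in total variation. The bounds match up to logarithms, the squared Bregman diameter, and a constant factor in $\varepsilon$. The lower bound holds for all randomized algorithms, and the upper bound comes from chaining variance reduction across groups. In particular, no pattern of overlap helps once $\varepsilon\le1/n$. We also separate the two problems exponentially in Euclidean space. When the groups are all halves of a pool of $\Theta(\varepsilon^{-2})$ samples, GDRO takes $O(\varepsilon^{-4})$ queries, whereas MERO takes $2^{\Theta(1/\varepsilon^2)}$.

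## 1 Introduction

Robust learning often asks one model to serve many subpopulations of the same dataset, such as intersecting demographic groups or time windows. Let $\ell_1,\dots,\ell_N$ be the losses of $N$ samples, and let $G_1,\dots,G_m\subseteq[N]$ be distinct groups of size $n$, with $m\ge2$. Empirical GDRO is the problem
$$\min_{w\in\mathcal W}\max_{i\in[m]}\Big\{R_i(w):=\frac1n\sum_{j\in G_i}\ell_j(w)\Big\}.\tag{1}$$
To keep noisy groups from dominating, empirical MERO (Agarwal & Zhang, 2022) subtracts the unknown minimal risks $R_i^*:=\min_{w\in\mathcal W}R_i(w)$:
$$\min_{w\in\mathcal W}\max_{i\in[m]}\big\{\underline R_i(w):=R_i(w)-R_i^*\big\}.\tag{2}$$

Yu et al. (2024) give an algorithm ALEG for (1) and a two-stage algorithm ALEM for (2). Both have complexity $\tilde O(m\sqrt n/\varepsilon)$ in any Bregman setup, and both pay for a shared sample once per group. For (1) this is avoidable: in Euclidean space, $\tilde O(N\varepsilon^{-2/3}+\varepsilon^{-2})$ queries suffice, with $m$ appearing only in logarithms (Carmon & Hausler, 2022).

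One might expect the same for (2). A query to $\ell_j$ concerns every group that contains $j$, and the output is a single model rather than $m$ minimal risks.

We show that this expectation fails, and we identify what replaces the factor $m$. Let $\mathcal N(\eta)$ be the largest number of groups that pairwise differ in at least an $\eta$ fraction of their samples. Define
$$\Phi(\varepsilon):=\max_{\varepsilon\le\eta\le1}\mathcal N(\eta)\,\mathcal C(\eta,\varepsilon),\qquad \mathcal C(\eta,\varepsilon):=\min\Big\{\frac\eta{\varepsilon^2},\ n+\sqrt{\frac n\varepsilon}\Big\}.\tag{3}$$
For every family, accuracy $\Theta(\varepsilon)$ requires $\Omega(\Phi(\varepsilon))$ queries (Theorem 4.3), and $\tilde O(\Phi(\varepsilon))$ queries suffice (Theorem 5.3). The pool size does not enter (3). Each $\eta$-separated group costs $\mathcal C(\eta,\varepsilon)$ queries of its own, however many other groups use its samples.

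Furthermore, we consider the family of all $n$-subsets of $kn$ samples, for which (1) minimizes the conditional value at risk. Its Euclidean MERO complexity is $k^{\Theta(\min\{n,\varepsilon^{-2}\})}$, up to factors polynomial in $N$ and $1/\varepsilon$ (Theorem 4.4). The near equality between the costs of MERO and GDRO therefore cannot be extended to bounds in terms of the pool size.

## 2 Related Work

### 2.1 Group Distributionally Robust Optimization

With a separate sampling oracle for each distribution, GDRO has sample complexity $\tilde\Theta(m/\varepsilon^2)$ (Nemirovski et al., 2009; Soma et al., 2022). For singleton groups with smooth losses, Carmon et al. (2021) prove an $\Omega(m\varepsilon^{-1/3})$ lower bound. In both settings a query belongs to one group. The upper bound of Carmon & Hausler (2022) shows that the factor $m$ in such GDRO bounds does not survive heavy overlap.

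### 2.2 Empirical MERO

Agarwal & Zhang (2022) pose empirical MERO over reweightings of a single sample, so shared data is part of the original formulation. The cost of their algorithm is linear in the number of reweightings. Zhang et al. (2023) obtain $\tilde O(m/\varepsilon^2)$ by stochastic approximation and introduce the two-stage scheme that ALEM follows.

Several minimax regret problems are NP-hard (Averbakh & Lebedev, 2005; Fiechtner & Blanchet, 2025). Those results concern explicitly given losses and do not bound the number of queries. We know of no earlier query lower bound for (2) with shared samples.

### 2.3 Finite-Sum Optimization

At high accuracy, one smooth convex finite sum takes $\tilde\Theta(n+\sqrt{n/\varepsilon})$ queries (Woodworth & Srebro, 2016; Allen-Zhu, 2017). The closest work on several overlapping sums is by Mavrothalassitis et al. (2024). They minimize all prefixes of a strongly convex sum by reusing gradient information. Their lower bounds cover a restricted class of algorithms and leave a polynomial gap.

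### 2.4 Complexity Comparisons

Table 1 evaluates (3) for three families. The quantity $\Phi(\varepsilon)$ is never of larger order than $m\sqrt n/\varepsilon$ or $m/\varepsilon^2$. For well-separated groups it meets the rate of ALEM at $\varepsilon=n^{-1/2}$, so ALEM is nearly optimal there.

**Table 1.** Complexities for empirical MERO, omitting logarithms. The last three rows are tight.

| Method or family | $\varepsilon>1/n$ | $\varepsilon\le1/n$ |
|---|---|---|
| Zhang et al. (2023) | $m/\varepsilon^2$ | $m/\varepsilon^2$ |
| ALEM (Yu et al., 2024) | $m\sqrt n/\varepsilon$ | $m\sqrt n/\varepsilon$ |
| Pairwise overlaps at most $n/2$ | $m\min\{n,\varepsilon^{-2}\}$ | $m\sqrt{n/\varepsilon}$ |
| Sliding windows, $m=N-n+1>n$ | $m/(n\varepsilon^2)$ | $m\sqrt{n/\varepsilon}$ |
| Leave-one-out, $m=N=n+1$ | $\min\{n,\varepsilon^{-2}\}$ | $m\sqrt{n/\varepsilon}$ |

## 3 Preliminaries

### 3.1 Notations

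We write $c,C$ for positive absolute constants that may change between occurrences, $t_+=\max\{t,0\}$, and $\Delta_P$ for the simplex on a set $P$. The tangent of $\ell_j$ at $w$ is the affine function
$$\ell_j^w(u)=\ell_j(w)+\langle\nabla\ell_j(w),u-w\rangle,$$
and $R_i^w$ is the tangent of $R_i$. Errors of affine functions are measured by $\|a\|_{\mathcal W}=\max_{u\in\mathcal W}|a(u)|$.

### 3.2 Definitions and Assumptions

**Definition 3.1.** The total variation distance between groups is $d(i,l)=1-|G_i\cap G_l|/n$. A set $P\subseteq[m]$ is $\eta$-separated if its distinct elements have distance at least $\eta$. The packing number $\mathcal N(\eta)$ is the largest size of such a set.

Distinct groups are $1/n$-separated. Taking $\eta=1/n$ in (3) shows that $\Phi(\varepsilon)=\Theta(m\sqrt{n/\varepsilon})$ for $\varepsilon\le1/n$.

**Definition 3.2.** The factorization norm $\gamma(P)$ is the least $\gamma$ for which there are vectors with $\|\mathbf a_j\|_2\le\gamma$, $\|\mathbf b_i\|_2\le1$ and $\langle\mathbf a_j,\mathbf b_i\rangle=\mathbb 1[j\in G_i]$ for all $j\in[N]$ and $i\in P$. It always satisfies $1\le\gamma(P)\le\sqrt n$.

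**Assumption 3.3** (Domain). $\mathcal W$ is a compact convex set of diameter at most $1$ in a finite-dimensional normed space. It carries a continuous $1$-strongly convex function $\psi$ with $\min\psi=0$ and $\max\psi\le D^2$, where $D\ge1$.

**Assumption 3.4** (Losses). Each $\ell_j$ is convex and $1$-smooth on the whole space, and $\|\nabla\ell_j\|_*\le1$ on $\mathcal W$.

**Remark 3.5.** Yu et al. (2024) require convexity only of the $R_i$. Our lower bounds therefore hold under their assumptions too. Our main upper bound uses convexity of each loss, through the inequality (Nesterov, 2018, Theorem 2.1.5)
$$\tfrac12\|\nabla\ell_j(u)-\nabla\ell_j(w)\|_*^2\le\ell_j(u)-\ell_j^w(u).\tag{4}$$

### 3.3 Bregman Setups

A *setup* is a triple $(\mathcal W,\|\cdot\|,\psi)$. It is *Euclidean* if the norm comes from an inner product, in which case we can take $D=1$. Let $\Psi(g)=\max_{u\in\mathcal W}\{\langle g,u\rangle-\psi(u)\}$. The maximizer is $\nabla\Psi(g)$, and (Nesterov, 2009)
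$$\Psi(g+g')\le\Psi(g)+\langle g',\nabla\Psi(g)\rangle+\tfrac12\|g'\|_*^2.\tag{5}$$

An algorithm knows the setup and the groups. A query $(j,w)$ returns $\ell_j(w)$ and $\nabla\ell_j(w)$, where $w$ may lie outside $\mathcal W$. We use two performance measures:
$$\operatorname{err}(w)=\max_i\underline R_i(w)-\min_{u\in\mathcal W}\max_i\underline R_i(u),\qquad \operatorname{gap}(w,q)=\max_i\underline R_i(w)-\min_{u\in\mathcal W}\sum_iq_i\underline R_i(u).$$
Since $\operatorname{err}\le\operatorname{gap}$, we prove the lower bounds for $\operatorname{err}$ and the main upper bound for $\operatorname{gap}$. For other functions $F=(F_i)_{i\in P}$, the duality gap $\operatorname{gap}_F$ is defined in the same way.

We say that *error $\varepsilon$ needs $Q$ queries* if every randomized algorithm making at most $Q$ queries has, on some instance, $\operatorname{err}>\varepsilon$ with probability greater than $1/10$.

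## 4 Lower Bounds for Empirical MERO

We give each group of a packing its own hidden problem, and make one of these problems slightly more profitable than the rest. Two devices make this work under arbitrary overlap.

**One Group per Query.** A loss contains the hidden problems of all its groups. A selector variable ensures that at most one of them is visible at any point. Placing convex bumps in disjoint corners of the domain is an idea used by Feldman (2016) for generalization lower bounds.

**Reading the Answer from One Model.** A MERO solver never reports the minimal risks. We add a readout variable whose near-optimal values must depend on the profitable group. Centering it at a median of the packing makes this true for every family.

### 4.1 Our Construction

Fix an $\eta$-separated set $P$ of size $M\ge2$. Put $\beta=\eta/2$, and let $o\in P$ minimize $\sum_{i\in P}d(i,o)$. The model $w=(x,y,z)$ ranges over
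$$\mathcal W=\{x\in\mathbb R_+^P:\|x\|_1\le1\}\times\{y:\|y\|_2\le1\}\times\Delta_P .$$
For $i\in P$ and $j\in G_i$ we will choose *hidden functions* $f_{ij}(x_i,y)$. With $f_j=\sum_{i\in P:\,j\in G_i}f_{ij}$, they satisfy:

- **(F1)** Each $f_{ij}$ is nonnegative, convex and differentiable, and $f_j$ is $100$-smooth in $\|\cdot\|_2$.
- **(F2)** $f_{ij}=0$ whenever $x_i\le0.8$ and $\|y\|_2\le1.1$.
- **(F3)** $f_{ij}\le x_i$ on $\mathcal W$.

To make distant queries useless, set
$$\omega=10^5\big[(\|x\|_2-1)_+^2+(\|y\|_2-1)_+^2\big],\qquad \tilde f_j=\max_{0\le t\le1}\{(1-t)f_j+t\omega-t^2/2\}.$$
For a parameter $\tau>0$, the losses before normalization are
$$\ell_j(w)=\sum_{i\in P}\big(2\cdot\mathbb 1[j\notin G_i]-\beta\big)x_i+\tilde f_j(x,y)-\tau\sum_{i\in P\setminus\{o\}}z_i\,\frac{\mathbb 1[j\in G_i]-\mathbb 1[j\in G_o]}{d(i,o)}.\tag{6}$$
The *gain* of $i\in P$ is
$$\Gamma_i=\max_{0\le x_i\le1,\ \|y\|_2\le1}\Big\{\beta x_i-\frac1n\sum_{j\in G_i}f_{ij}(x_i,y)\Big\}.$$
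The instance is *planted at $I\in P$* if $\Gamma_I\ge\Gamma_i+2\tau$ for every other $i\in P$.

**Lemma 4.1.** There are functions $U_I:\mathcal W\to\mathbb R$, $I\in P$, which do not depend on the hidden functions and satisfy the following.

(a) If the instance is planted at $I$, then $\operatorname{err}(w)\ge U_I(w)$ for all $w\in\mathcal W$.

(b) For each $w\in\mathcal W$, at least $M/6$ indices $I$ have $U_I(w)\ge\tau/6$.

### 4.2 Theoretical Guarantee

By Lemma 4.1, a solver must learn something about the planted index. The next proposition gives the cost of doing so. All proofs for this section are in Appendix A.

**Proposition 4.2.** Let $0<\varepsilon\le\eta\le1$, and let $P$ be $\eta$-separated of size $M\ge2$. There is a setup with $D^2=O(\ln M)$ in which error $c\varepsilon$ needs $cM\,\mathcal C(\eta,\varepsilon)$ queries. There is a Euclidean setup in which error $c\varepsilon/\gamma(P)$ needs as many.

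**Theorem 4.3.** For every family of groups and every $\varepsilon\in(0,1]$, the following hold.

(a) In some setup with $D^2=O(\ln m)$, error $c\varepsilon$ needs $c\,\Phi(\varepsilon)$ queries.

(b) In some Euclidean setup, error $c\varepsilon/\gamma([m])$ needs $c\,\Phi(\varepsilon)$ queries.

(c) If $\varepsilon\le n^{-3}$, then in some Euclidean setup, error $c\varepsilon$ needs $cm\sqrt{n/\varepsilon}$ queries.

The factor $\gamma([m])$ is $1$ for disjoint groups and at most $2$ for leave-one-out groups. For sliding windows it is $O(\ln N)$, by decomposition into dyadic intervals.

**Theorem 4.4.** Let $N=kn$ for an integer $k\ge2$, and let $\varepsilon\le c$.

(a) For the family of all $n$-subsets, there is a Euclidean setup in which error $\varepsilon$ needs $c\,k^{c\min\{n,\varepsilon^{-2}\}}$ queries.

(b) For every family and every setup, $N^2k^{O(D^2/\varepsilon^2)}$ queries give error at most $\varepsilon$ with probability at least $9/10$.

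**Remark 4.5.** Mirror descent with full passes solves (1) with $O(ND^2/\varepsilon^2)$ queries for any family. Taking $k=2$ and $n=\lceil\varepsilon^{-2}\rceil$ gives the separation stated in the abstract.

**Remark 4.6.** The order of $D^2$ in Theorem 4.3(a) cannot be reduced. For all $n$-subsets of $[2n]$ and a small constant $\varepsilon$, we have $\Phi(\varepsilon)=2^{\Omega(n)}$. Theorem 4.4(b) then forces $D^2=\Omega(n)=\Omega(\ln m)$.

## 5 Algorithm for Empirical MERO

We keep the two stages of Zhang et al. (2023) and the group sampling of Yu et al. (2024). The saving comes from replacing full gradients by tangents inherited from nearby groups. This combines chaining (Dudley, 1967) with recursive gradient estimation (Nguyen et al., 2017).

### 5.1 Our Algorithm

Both stages call one routine. It applies to functions $F_i$, $i\in P$, each equal to $R_i$ plus a fixed affine function. It uses the snapshot coupling of Allen-Zhu (2017) and Zhou et al. (2018), an optimistic step (Rakhlin & Sridharan, 2013), and a variance bonus in the spirit of Auer et al. (2002).

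Let $\theta_1=1/2$, and define $\theta_s>0$ by $(1-\theta_s)/\theta_s^2=1/\theta_{s-1}^2$. Then $\theta_s\le2/(s+3)$.

**Algorithm 1** (Variance-reduced routine). *Input:* $\tilde w_1\in\mathcal W$, $q^0\in\Delta_P$, epoch number $S$, iteration number $K$.

1. Set $\mu=0$ and $Z_i=0$ for $i\in P$.
2. For $s=1,\dots,S$, put $\theta=\theta_s$, $\sigma=1/(48\theta^2)$ and $\tilde w=\tilde w_s$. Obtain the tangent $a_i$ of each $F_i$ at $\tilde w$. Repeat (a)–(c) $K$ times.

   (a) Compute
   $$v=\arg\min_{u\in\mathcal W}\Big\{\psi(u)+\langle\mu,u\rangle+\ln\sum_{i\in P}e^{Z_i+\sigma\theta a_i(u)}\Big\}.$$
   Set $w=(1-\theta)\tilde w+\theta v$, and define $q\in\Delta_P$ by $q_i\propto e^{Z_i+\sigma\theta a_i(v)}$.

   (b) For each $i\in P$, draw $j$ uniformly from $G_i$ and set
   $$g_i=\nabla\ell_j(w)-\nabla\ell_j(\tilde w),\qquad X_i=\ell_j(w)-\ell_j^{\tilde w}(w)+\|g_i\|_*^2/32.$$

   (c) Add $\sigma\theta\sum_iq_i(\nabla a_i+g_i)$ to $\mu$, and add $\sigma(\theta a_i(v)+X_i)$ to each $Z_i$.

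   Let $\tilde w_{s+1}$ and $q^s$ be the averages of $w$ and $q$ over the epoch.
3. Return $\tilde w_{S+1}$ and $\bar q=\theta_S^2\big(2q^0+\sum_{s=1}^Sq^s/\theta_s\big)$.

**Lemma 5.1.** Let $\delta_0\in(0,1/3)$ and $\Lambda=D^2+\ln(m/\delta_0)$. Apart from the tangents, Algorithm 1 makes $2|P|KS$ queries. With probability at least $1-3\delta_0$,
$$\operatorname{gap}_F(\tilde w_{S+1},\bar q)\le\theta_S^2\big(2\operatorname{gap}_F(\tilde w_1,q^0)+144\Lambda/K\big).\tag{7}$$
If $S=1$ and the supplied tangents have error at most $\zeta$, then with the same probability,
$$\operatorname{gap}_F(\tilde w_2,\bar q)\le\tfrac12\operatorname{gap}_F(\tilde w_1,q^0)+3\zeta+36\Lambda/K.\tag{8}$$

Fix $w_\circ\in\mathcal W$. Subtracting $\ell_j(w_\circ)$ from $\ell_j$ leaves (2) unchanged and at most doubles the number of queries. We therefore assume $\ell_j(w_\circ)=0$.

**Lemma 5.2.** Let $0<\zeta\le\eta\le1$ and $w,w'\in\mathcal W$. Each affine function below can be estimated to error $\zeta$, with probability at least $1-\delta_0$, using $O(\min\{n,\ D^2\eta\zeta^{-2}\ln(1/\delta_0)\})$ queries:

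(a) $R_1^w$, when $\eta=1$;

(b) $R_l^w-R_i^w$, when $d(i,l)\le2\eta$;

(c) $R_l^{w'}-R_l^w$, when $\underline R_l(w)\le24\eta$ and $\underline R_l(w')\le24\eta$.

Suppose first that $1/n<\varepsilon\le1/2$. Let $H=\lfloor\log_2(1/\varepsilon)\rfloor$ and $\eta_h=2^{-h}$. Start from $P_0=\{1\}$, and for $h=1,\dots,H$ extend $P_{h-1}$ to a maximal $\eta_h$-separated set $P_h$. Every $l\in P_h$ has a *parent* in $P_{h-1}$ within distance $2\eta_h$. All calls to Lemma 5.2 use the error $\zeta_0=\varepsilon/(5H)$, and calls at level $h$ use $\eta=\eta_h$.

**Stage 1: Chained Empirical Risk Minimization.** The root holds $w_\circ$ and a tangent estimate from Lemma 5.2(a). At level $h$, each $l\in P_h$ copies its parent's point and tangent, and corrects the tangent by Lemma 5.2(b). It then repeats two steps three times:

1. Run Algorithm 1 on $R_l$ alone, with $S=1$ and $K=\lceil36\Lambda/\eta_h\rceil$.
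2. Move the tangent to the new point by Lemma 5.2(c).

For $l\in P_H$, let $\hat R_l^*$ be the value of the final tangent estimate at the final point.

**Stage 2: Solving Empirical GDRO on the Net.** Put $F_l=R_l-\hat R_l^*$ for $l\in P_H$. Run Algorithm 1 a total of $H+1$ times with $S=1$ and $K=\lceil36\Lambda/\varepsilon\rceil$. The first run starts anywhere, and each later run starts from the previous output. Before each run, estimate the tangents at the snapshot by descending the tree with Lemma 5.2(a) and (b).

When $\varepsilon\le1/n$, we use all groups and exact tangents, together with the accelerated bound (7).

### 5.2 Theoretical Guarantee

All proofs for this section are in Appendix B.

**Theorem 5.3.** Under Assumptions 3.3 and 3.4, for every family and all $\varepsilon,\delta\in(0,1/2]$, the algorithm returns $(\bar w,\bar q)$ with $\operatorname{gap}(\bar w,\bar q)\le C\varepsilon$ with probability at least $1-\delta$. The number of queries is
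$$O\Big(D^2\,\Phi(\varepsilon)\,\ln^5\frac m{\varepsilon\delta}\Big).$$

**Remark 5.4.** The constant-factor slack in $\varepsilon$ between Theorems 4.3 and 5.3 matters because $\Phi$ can jump. For leave-one-out groups it jumps by a factor of order $n$ at $\varepsilon=1/n$.

**Remark 5.5.** Theorem 5.3 counts queries. Step (a) is a convex program over stored affine functions, and it takes more arithmetic than a step of ALEG.

## 6 Conclusion

The query complexity of empirical MERO with shared samples is governed by the packing numbers of the family of groups. It can be as small as that of one risk minimization, or exponentially larger than that of GDRO on the same groups.

Two questions remain open. The first concerns unequal group sizes, where packing numbers cannot be the whole answer, because a disjoint union of other groups is redundant in (2). The second is the exact Euclidean complexity for families with large $\gamma([m])$ when $\varepsilon>n^{-3}$.

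## Appendix A. Analysis for the Lower Bounds

### A.1 Preparations

By (F1) and (F2), every gain lies in $[\beta/2,\beta]$. Since $M\ge2$, an instance planted at $I$ satisfies
$$\Gamma_I\ge\beta/2+2\tau,\qquad\tau\le\eta/8.\tag{9}$$
Let $\mathcal B=\{(x,y):\|x\|_2\le1.1,\ \|y\|_2\le1.1\}$.

**Lemma A.1.** The function $\tilde f_j$ is convex and $O(1)$-smooth in $\|\cdot\|_2$. On $\mathcal W$ it equals $f_j$ and has gradient $O(1)$. Outside $\mathcal B$ it equals $\omega-1/2$.

*Proof.* It is a maximum of convex functions. The maximizing $t$ is $\omega-f_j$ clipped to $[0,1]$, and the gradient is $(1-t)\nabla f_j+t\nabla\omega$. On $\mathcal W$ we have $\omega=0$, so $t=0$.

The origin minimizes $f_j$ with value $0$, so $f_j\le50(\|x\|_2^2+\|y\|_2^2)$. If $r=\max\{\|x\|_2,\|y\|_2\}\ge1.1$, then $\omega\ge10^5r^2/121\ge f_j+1$, so $t=1$.

On $\mathcal B$, the quantities $t$, $\nabla f_j$ and $\nabla\omega$ are bounded and Lipschitz with absolute constants. Outside $\mathcal B$ the gradient is $\nabla\omega$, which is $O(1)$-Lipschitz. The gradient is continuous, so it is $O(1)$-Lipschitz everywhere. ∎

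A point of $\mathcal B$ has at most one coordinate $x_i>0.8$, and we say that a query there *selects* $i$. Every other hidden function attains its minimum $0$ at that point, so its gradient also vanishes. Thus a query to $\ell_j$ depends on the hidden functions only through the value and gradient of $f_{ij}$ for the selected $i$. A query outside $\mathcal B$ does not depend on them at all.

**The general setup.** Take
$$\|w\|^2=\|x\|_1^2+\|y\|_2^2+\|z\|_1^2,\qquad \psi=\sum_ix_i\ln x_i+\tfrac12\|y\|_2^2+\sum_iz_i\ln z_i+\text{const}.$$
Then $\psi$ is $1$-strongly convex with range $O(\ln M)$, and $\mathcal W$ has diameter $O(1)$. By (9), each linear coefficient in (6) has absolute value at most $2$. The norm dominates $\|\cdot\|_2$, so the losses are $O(1)$-smooth and have gradient $O(1)$ on $\mathcal W$. Dividing the norm and the losses by absolute constants gives Assumptions 3.3 and 3.4.

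**The Euclidean setup.** With the vectors of Definition 3.2, let
$$Lw=2\sum_ix_i\mathbf b_i+\tau\sum_{i\ne o}z_i\frac{\mathbf b_i-\mathbf b_o}{d(i,o)},\qquad \|w\|^2=\|w\|_2^2+\Big(\sum_ix_i\Big)^2+\|Lw\|_2^2.$$
This is an inner-product norm that dominates $\|\cdot\|_2$. By (9), $\|Lw\|_2\le3$ on $\mathcal W$, so the diameter is $O(1)$. The linear part of (6) equals $(2-\beta)\sum_ix_i-\langle\mathbf a_j,Lw\rangle$, which has dual norm $O(\gamma(P))$. It suffices to divide the norm by $C$ and the losses by $C\gamma(P)$.

Neither setup depends on the hidden functions. Proposition 4.2 therefore follows once we force error $\Omega(\varepsilon)$ for the unnormalized losses (6).

### A.2 Proof of Lemma 4.1

Put $\phi_o=0$ and $\phi_i(l)=(d(l,o)-d(l,i))/d(i,o)$ for $i\in P\setminus\{o\}$. For every $l\in[m]$ and $w\in\mathcal W$,
$$R_l(w)=\sum_{i\in P}E_{li}(x_i,y)-\tau\sum_{i\in P}z_i\phi_i(l),\qquad E_{li}=(2d(l,i)-\beta)x_i+\frac1n\sum_{j\in G_i\cap G_l}f_{ij}.$$
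By the triangle inequality, $|\phi_i|\le1$ and $\phi_i$ is $(2/\eta)$-Lipschitz in $d$. For $i\ne o$ we have $\phi_i(i)=1$ and $\phi_i(o)=-1$. Hence $\max_i\phi_i(I)=\phi_I(I)$ for every $I\in P$. Define
$$U_I(w)=\sum_{i\in P}(2d(I,i)-\beta)x_i+\tau\Big[\phi_I(I)-\sum_{i\in P}z_i\phi_i(I)\Big].$$

**Part (a).** Let $\Gamma_l'=-\min_{x,y}\sum_iE_{li}$, with the minimum over the domain. Since $\Gamma'_I\ge\Gamma_I$ and $f_{ij}\ge0$, we have $\underline R_I(w)\ge\Gamma_I+U_I(w)$. It remains to show that the optimal value of (2) is at most $\Gamma_I$.

At the point $(0,0,e_I)$, group $l$ has excess risk $\Gamma_l'+\tau[\max_i\phi_i(l)-\phi_I(l)]$. The bracket is at most $2$, vanishes at $l=I$, and is $(4/\eta)$-Lipschitz. By (9), the excess risk is at most
$$\Gamma_l'+\min\{2\tau,\ d(l,I)/2\}.\tag{10}$$
The term $E_{li}$ is nonnegative unless $d(l,i)<\eta/4$, which holds for at most one $i\in P$. If there is no such $i$, then $\Gamma_l'=0\le\Gamma_I-2\tau$.

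Otherwise $\Gamma_l'=-E_{li}(x_i,y)$ at some feasible point. Since $|G_i\setminus G_l|=n\,d(l,i)$, properties (F1) and (F3) give
$$\Gamma_l'\le\min\{\beta x_i,\ \Gamma_i-d(l,i)x_i\}.$$
If $i\ne I$ or $x_i\le1/2$, this is at most $\Gamma_I-2\tau$, by planting and (9). If $i=I$ and $x_i>1/2$, it is at most $\Gamma_I-d(l,I)/2$. In every case (10) is at most $\Gamma_I$.

Property (F3) was needed only when $0<d(l,i)<\eta/4$. It can therefore be dropped when $P=[m]$.

**Part (b).** The first sum in $U_I$ is at least $2\eta(\|x\|_1-x_I)-\eta\|x\|_1/2$. This is nonnegative for all but at most one $I$, and its average over $I\in P$ is nonnegative.

The choice of $o$ gives $\sum_{I\in P}\phi_i(I)\le0$ for every $i$. Hence the bracket in $U_I$ has average at least $1-1/M$. It is also at most $2$.

If $M\le6$, averaging gives an index with $U_I\ge\tau/2$, which suffices. If $M\ge7$, let $p$ be the fraction of indices whose bracket is at least $1/6$. Then $2p+1/6\ge6/7$, so $p>1/3$. After discarding one index, at least $M/6$ remain. ∎

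### A.3 Proof of Proposition 4.2

We draw $I$ uniformly from $P$ and then draw an instance planted at $I$, with $\tau=\Omega(\varepsilon)$. By averaging, it suffices to consider a deterministic algorithm with at most $Q$ queries. We extend it arbitrarily to answer sequences that no instance produces.

We will define a *reference run* that is independent of $I$, and couple it so that it equals the real run with probability at least $0.95$. Lemma 4.1 then gives $\operatorname{err}\ge\tau/6$ with probability at least $1/6-0.05>1/10$.

#### Case 1: $\varepsilon>1/n$

Let $n_1=\lceil\eta n/2\rceil\le\eta n$ and $n_2=\lceil\varepsilon n/2\rceil\le\varepsilon n$. Set
$$f_{ij}=b_{ij}(x_i-0.8)_+^2,\qquad b_{ij}\in\{0,1\}.$$
Properties (F1)–(F3) are immediate. Independently for each $i$, the vector $(b_{ij})_{j\in G_i}$ is uniform among those with $n_1$ ones, except that group $I$ has $n_1-n_2$ ones.

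The mean $\bar b_i$ is at most $\eta$, so $\beta x_i-\bar b_i(x_i-0.8)_+^2$ is increasing on $[0,1]$. Hence $\Gamma_i=\beta-\bar b_i/25$, and the instance is planted with $\tau=n_2/(50n)\ge\varepsilon/100$.

In the reference run, all groups have $n_1$ ones. Each query reads at most one bit. The bits of a group, in the order in which they are first read, are draws without replacement from an urn.

Let $r=10^{-4}\min\{n,\eta/\varepsilon^2\}$ and $Q\le Mr/100$. The reference run reads more than $r$ bits of group $I$ with probability at most $0.01$.

For an urn with $n$ balls of two colors, $t$ draws with and without replacement are within total variation $2t/n$ (Diaconis & Freedman, 1980, Theorem 4). Since $n\ge2$, the proportion $p=n_1/n$ lies in $[\eta/2,2/3]$. The Bernoulli law with mean $p-n_2/n$ therefore has Kullback–Leibler divergence at most
$$\frac{\varepsilon^2}{p(1-p)}\le\frac{6\varepsilon^2}{\eta}$$
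from the one with mean $p$. By Pinsker's inequality, the first $\lfloor r\rfloor$ draws from the two urns can be coupled to differ with probability at most
$$4r/n+\sqrt{3r\varepsilon^2/\eta}<0.02.$$
Use identical draws for the other groups. The runs then agree with probability at least $0.97$. Finally, $\mathcal C(\eta,\varepsilon)\le2\min\{n,\eta/\varepsilon^2\}$ in this case.

#### Case 2: $\varepsilon\le1/n$

Distinct groups are $1/n$-separated, so we may build the instance with $\eta=1/n$. We use a randomly rotated chain with flat regions (Woodworth & Srebro, 2016), whose links have hidden owners (Carmon et al., 2021). The new feature is that the flat region widens as $x_i$ decreases.

Let $T=\lceil(n\varepsilon)^{-1/2}\rceil$ and $\alpha=1/(2(T+1)\sqrt T)$. Draw a uniformly random orthonormal system $(v_{it})_{i\in P,\,t\in[T]}$ in the $y$-space, whose dimension $d_y$ is fixed below. Put $y_{it}=\langle v_{it},y\rangle$, $y_{i0}=T^{-1/2}$ and $y_{i,T+1}=0$.

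For $t\in[T+1]$, *link* $(i,t)$ has residual $r_{it}=y_{i,t-1}-y_{it}-\alpha$ and an independent *owner* drawn uniformly from $G_i$. We delete link $(I,T+1)$. Let $A_{ij}$ be the Euclidean norm of the vector of $(r_{it})_+$ over the links of chain $i$ owned by $j$. Define
$$f_{ij}=\frac18\min_{s\ge0}\big\{(20(1-x_i)-s)^2+(A_{ij}-s)_+^2\big\}.$$

*Regularity.* The minimum is the squared distance from the pair (owned residuals, $20(1-x_i)$) to the convex cone $\{(r,s):\|r_+\|_2\le s\}$. So $8f_j$ is a squared distance to a convex set, composed with an affine map whose linear part has norm at most $20$. This gives (F1).

For $x_i\le1$ we have $f_{ij}=\frac1{16}(A_{ij}-20(1-x_i))_+^2$. Since $A_{ij}\le2\|y\|_2+1$, property (F2) holds. On $\mathcal W$ we also get $f_{ij}\le9/16<0.8$, which together with (F2) gives (F3).

*Gains.* The point $x_I=1$, $y=T^{-1/2}\sum_tv_{It}$ shows that $\Gamma_I=\beta$.

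For $i\ne I$, the residuals sum to $1/(2\sqrt T)$. By Cauchy–Schwarz, $\sum_jA_{ij}^2\ge1/(9T^2)$. At most $T+1\le2T$ of the $A_{ij}$ are nonzero. With $s=20(1-x_i)$ and $\beta=1/(2n)$, we obtain
$$\beta-\Gamma_i\ge\min_{s\ge0}\Big\{\frac s{40n}+\frac1{16n}\Big(\frac1{3T}-s\sqrt{2T}\Big)_+^2\Big\}\ge\min\Big\{\frac1{576\,nT^{3/2}},\ \frac1{576\,nT^2}\Big\}.\tag{11}$$
The last step uses the first term when $s\sqrt{2T}>1/(6T)$ and the second term otherwise. The instance is therefore planted with $\tau=1/(1152\,nT^2)=\Omega(\varepsilon)$.

*Reference run.* Use the same directions and owners, without deleting link $(I,T+1)$. Keep counters $p_i$, initially $0$. A query to $\ell_j$ that selects $i$ while $p_i\le T$ is a *guess* for link $(i,p_i+1)$. If $j$ owns that link, increase $p_i$ by one. Then answer the query using only the links $(i,t)$ with $t\le p_i$. This run is independent of $I$.

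Consider two events in this run:

- **(E1)** Every query in $\mathcal B$ has $|\langle v_{it},y\rangle|<\alpha/2$ for all $i$ and all $p_i<t\le T$, with the counters taken before the query.
- **(E2)** At the end, $p_I\le T$.

On (E1), every link with $t\ge p_i+2$ has negative residual at the query, so it affects neither value nor gradient. Link $p_i+1$ of the selected chain enters both answers if $j$ owns it, and enters neither otherwise. The only possible exception is the deleted link, which (E2) excludes. By induction on the queries, the two runs agree when both events hold.

*Probability of (E1).* Condition on the owners and on the directions with $t\le p_i$. These determine the next query. Each remaining direction is uniform on the unit sphere of a subspace of dimension at least $d_y-MT$. By Chebyshev's inequality and a union bound, (E1) fails with probability at most
$$\frac{5QMT}{\alpha^2(d_y-MT)}.$$
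Choose $d_y$ so that this is at most $0.01$.

*Probability of (E2).* Given the directions and the past, the owner of a current link is uniform among the members of $G_i$ not yet guessed for it. A guess preceded by fewer than $n/2$ guesses for the same link thus succeeds with probability at most $2/n$. At most $2Q/n$ links receive any other guess. Hence $\mathbb E\sum_ip_i\le4Q/n$.

For $Q\le MnT/100$, event (E2) therefore fails with probability at most $4Q/(MnT)\le0.04$. Since $\mathcal C(\eta,\varepsilon)\le2nT$ for every $\eta$, the proof is complete. ∎

### A.4 Proofs of the Theorems

*Proof of Theorem 4.3.* For $\varepsilon\le1/n$, parts (a) and (b) follow from Proposition 4.2 with $P=[m]$ and $\eta=1/n$. For $\varepsilon>1/n$, take a maximizer $\eta$ in (3). If $\mathcal N(\eta)\ge2$, apply the proposition to a largest packing $P$, noting that $\gamma(P)\le\gamma([m])$.

If $\mathcal N(\eta)=1$, then $\Phi(\varepsilon)=O(s)$ for $s=\min\{n,\lfloor\varepsilon^{-2}\rfloor\}$. Split $G_1$ into $s$ blocks of sizes $n_b\le2n/s$, and give each block an independent uniform sign $\chi_b$. On the Euclidean cube $[-r,r]^s$ with $r=1/(2\sqrt s)$, set $\ell_j(w)=-\chi_bw_b$ for $j$ in block $b$, and $\ell_j=0$ outside $G_1$.

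The point $r\chi$ minimizes every loss, so the optimal value of (2) is $0$ and
$$\operatorname{err}(w)\ge\sum_b\frac{n_b}{n}(r-\chi_bw_b).$$
Every term is nonnegative. After at most $s/8$ queries, the unread blocks have total weight at least $3/4$. By symmetry of their signs, $\operatorname{err}\ge3r/4\ge3\varepsilon/8$ with probability at least $1/2$. This completes (a) and (b).

For (c), use Case 2 with $P=[m]$, and multiply all $f_{ij}$ and $\tilde f_j$ by $\sqrt n$. Lemma 4.1 still holds, since its proof uses no smoothness and (F3) is not needed when $P=[m]$. The second entry of the last minimum in (11) gains a factor $\sqrt n$. Since $T\ge n$, we may take $\tau=\sqrt n/(1152\,nT^2)=\Omega(\sqrt n\,\varepsilon)$.

The coupling is unchanged. As $\gamma(P)\le\sqrt n$, dividing the losses by $C\sqrt n$ makes them admissible in the Euclidean setup and leaves error $\Omega(\varepsilon)$. ∎

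*Proof of Theorem 4.4.* (a) Let $s=\min\{n,\lfloor c_1/\varepsilon^2\rfloor\}\ge1$ for a small constant $c_1$, and let $b=\lfloor n/s\rfloor\ge n/(2s)$. Choose an $s\times k$ array of disjoint blocks of $b$ samples, and one further block of $n-sb$ samples. These fit in the pool. A word in $[k]^s$ defines a group by choosing one block from each row and adding the further block.

Take a maximal set $P$ of words with pairwise Hamming distance at least $s/8$. A Hamming ball of radius $s/8$ contains at most $2^{0.55s}k^{s/8}\le k^{3s/4}$ words, so $|P|\ge k^{s/4}>1$. The corresponding groups are $1/16$-separated. Each is a union of at most $s+1$ blocks, so $\gamma(P)\le\sqrt{s+1}$.

Apply Proposition 4.2 with both parameters equal to $1/16$. It shows that error $c/\sqrt{s+1}$ needs $c|P|$ queries. This error is at least $\varepsilon$ when $c_1$ is small enough.

(b) Let $T=\lceil CD^2/\varepsilon^2\rceil$. For a convex function with stochastic subgradients of dual norm at most $1$, $T$ steps of dual averaging have expected error $O(D/\sqrt T)$ (Nesterov, 2009). On $T$ uniform samples from $G_i$, it thus returns a point with $\underline R_i\le\varepsilon/4$ with probability at least $1/2$.

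Run it instead on $T$ uniform samples from the whole pool. With probability $k^{-T}$ they all lie in $G_i$, and they are then uniform in $G_i$. After $\lceil2k^T\ln(10m)\rceil$ independent runs, every group has such a point with probability at least $9/10$.

Evaluating all $N$ losses at all these points gives estimates $\hat R_i^*\in[R_i^*,R_i^*+\varepsilon/4]$. Finally, $T$ full-pass steps of dual averaging minimize $\max_i(R_i-\hat R_i^*)$ to accuracy $\varepsilon/2$. Since $\ln m\le N$, the total is $N^2k^{O(T)}$ queries. ∎

## Appendix B. Analysis for the Algorithm

### B.1 Variance-Reduced Routine

We use a standard consequence of $e^t\le1+t+t^2$ for $t\le1$ and Markov's inequality. If $Y_t\le1$ is a finite adapted sequence, then with probability at least $1-\delta_0$,
$$\sum_tY_t\le\sum_t\mathbb E[Y_t+Y_t^2\mid\text{past}]+\ln(1/\delta_0).\tag{12}$$

*Proof of Lemma 5.1.* Below, $\sum_t$ runs over all $SK$ iterations, and we omit the iteration index. Expectations are conditional on the past. Put
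$$\rho_i=F_i(w)-a_i(w),\qquad \pi_i=F_i(w)-(1-\theta)F_i(\tilde w)=\theta a_i(v)+\rho_i,$$
and let $V_i=\mathbb E\|g_i\|_*^2$ and $V=\sum_iq_iV_i$.

Since $\|w-\tilde w\|\le\theta$, smoothness gives $\|g_i\|_*\le\theta$. Convexity gives $0\le\ell_j(w)-\ell_j^{\tilde w}(w)\le\theta\|g_i\|_*$. Hence $0\le X_i\le\frac{33}{32}\theta\|g_i\|_*$, and
$$\sigma X_i\le1,\qquad\mathbb EX_i=\rho_i+V_i/32,\qquad\sigma\,\mathbb EX_i^2\le V_i/32.\tag{13}$$

**The scores.** Apply (12) to $-\sigma X_i$, and take a union bound over $i$. By (13), with probability at least $1-\delta_0$ the final scores satisfy
$$\sum_t\sigma\pi_i\le Z_i+\ln(m/\delta_0)\quad\text{for all }i\in P.$$
In one iteration, $\ln\sum_ie^{Z_i}$ increases by
$$-\ln\sum_iq_ie^{-\sigma\theta a_i(v)}+\ln\sum_iq_ie^{\sigma X_i}.$$
By Jensen's inequality, the first term is at most $\sigma\theta\sum_iq_ia_i(v)$. By (13),
$$\mathbb E\sum_iq_ie^{\sigma X_i}\le\exp\Big(\sigma\sum_iq_i\rho_i+\frac{\sigma V}{16}\Big).$$
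Divide $\sum_iq_ie^{\sigma X_i}$ by this bound and multiply over the iterations. The product has mean at most $1$, so it exceeds $1/\delta_0$ with probability at most $\delta_0$. The potential starts at $\ln|P|\le\ln m$. Altogether, with probability at least $1-2\delta_0$,
$$\max_i\sum_t\sigma\pi_i\le\sum_t\sigma\Big(\sum_lq_l\pi_l+\frac V{16}\Big)+2\ln\frac m{\delta_0}.\tag{14}$$

**The coupling.** Averaging (4) over $G_l$ gives
$$F_l(\tilde w)\ge F_l(w)+\langle\nabla F_l(w),\tilde w-w\rangle+V_l/2.$$
Multiply by $1-\theta\ge1/2$, and add $\theta$ times the inequality $F_l(u)\ge F_l(w)+\langle\nabla F_l(w),u-w\rangle$. For every $u\in\mathcal W$, this yields
$$\pi_l\le\theta F_l(u)+\theta\langle\nabla F_l(w),v-u\rangle-V_l/4.\tag{15}$$

**The primal steps.** Let $h=\sigma\theta\sum_lq_l\nabla a_l$, $\bar g=\sum_lq_lg_l$ and $\xi=\mathbb E\bar g-\bar g$. Then
$$\sigma\theta\sum_lq_l\nabla F_l(w)=h+\sigma\theta\bar g+\sigma\theta\xi.$$
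The optimality condition in step (a) says that $v=\nabla\Psi(-\mu-h)$. Hence $\Psi(-\mu-h)\le\Psi(-\mu)-\langle h,v\rangle$, and (5) gives
$$\Psi(-\mu-h-\sigma\theta\bar g)\le\Psi(-\mu)-\langle h+\sigma\theta\bar g,v\rangle+\tfrac12\|\sigma\theta\bar g\|_*^2.$$
Telescope, using $\Psi(0)=0$ and $\Psi(-\mu)\ge-\langle\mu,u\rangle-D^2$. For all $u\in\mathcal W$,
$$\sum_t\langle h+\sigma\theta\bar g,v-u\rangle\le D^2+\tfrac12\sum_t\|\sigma\theta\bar g\|_*^2.$$

For the noise we use the ghost iterate of Nemirovski et al. (2009). Let $\check v$ be the value of $\nabla\Psi$ at minus the sum of all earlier terms $\sigma\theta\xi$. The same telescoping gives
$$\sum_t\sigma\theta\langle\xi,\check v-u\rangle\le D^2+\tfrac12\sum_t\|\sigma\theta\xi\|_*^2.$$
Thus, simultaneously for all $u\in\mathcal W$,
$$\sum_t\sigma\theta\Big\langle\sum_lq_l\nabla F_l(w),v-u\Big\rangle\le2D^2+\sum_tY,\tag{16}$$
where $Y=\sigma\theta\langle\xi,v-\check v\rangle+\frac12\sigma^2\theta^2(\|\bar g\|_*^2+\|\xi\|_*^2)$.

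Let $B=\sigma\theta(\|\bar g\|_*+\mathbb E\|\bar g\|_*)$, so that $B\le1/24$. Then
$$|Y|\le B+B^2\le\tfrac{25}{24}B,\qquad \mathbb EY\le\mathbb EB^2\le4\sigma^2\theta^2V=\sigma V/12.$$
Hence $\mathbb E[Y+Y^2]\le3\sigma V/16$. By (12), with probability at least $1-\delta_0$,
$$\sum_tY\le\tfrac3{16}\sum_t\sigma V+\ln(1/\delta_0).$$

**Combining the bounds.** Insert (15) and (16) into (14). The variance terms cancel, because $\frac1{16}-\frac14+\frac3{16}=0$. For all $i$ and $u$,
$$\sum_t\sigma\pi_i\le\sum_t\sigma\theta\sum_lq_lF_l(u)+3\Lambda.$$
Multiply by $48/K$ and apply Jensen's inequality within each epoch. By the recursion for $\theta_s$, the left side telescopes, and we get
$$\frac{F_i(\tilde w_{S+1})}{\theta_S^2}-2F_i(\tilde w_1)\le\sum_{s=1}^S\frac1{\theta_s}\sum_lq_l^sF_l(u)+\frac{144\Lambda}K.$$
The recursion also gives $2+\sum_s1/\theta_s=1/\theta_S^2$, so $\bar q\in\Delta_P$. Now (7) follows from
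$$F_i(\tilde w_1)\le\sum_lq_l^0F_l(u)+\operatorname{gap}_F(\tilde w_1,q^0).$$

For (8), add to each $F_i$ the affine error of its supplied tangent. The supplied tangents are exact for the resulting functions $F'$, and $|\operatorname{gap}_{F'}-\operatorname{gap}_F|\le2\zeta$. Apply (7) to $F'$ with $\theta_1^2=1/4$. ∎

### B.2 Estimating Tangents

*Proof of Lemma 5.2.* Each target can be computed exactly with $2n$ queries, so it remains to prove the sampling bound.

Let $a$ be a random affine function with $\mathbb E[a(w_\circ)^2+\|\nabla a\|_*^2]\le\nu^2$. Take $b$ independent copies, and let $\xi_1,\dots,\xi_b$ be their centered gradients, so that $\mathbb E\|\xi_t\|_*^2\le4\nu^2$. By (5), for every $\lambda>0$,
$$\mathbb E\max_{u\in\mathcal W}\Big\langle\pm\lambda\sum_t\xi_t,\ u-w_\circ\Big\rangle\le D^2+\mathbb E\,\Psi\Big(\pm\lambda\sum_t\xi_t\Big)\le D^2+2\lambda^2b\nu^2.$$
Optimize over $\lambda$, and add the two signs and the error at $w_\circ$. The sample mean then has expected error at most $7D\nu/\sqrt b$ in $\|\cdot\|_{\mathcal W}$. With $b=O(1+D^2\nu^2/\zeta^2)$, its error is at most $\zeta/3$ with probability at least $3/4$.

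Form $O(\ln(1/\delta_0))$ such means, and return one that is within $2\zeta/3$ of more than half of them (Nemirovski & Yudin, 1983). With probability at least $1-\delta_0$, more than half have error at most $\zeta/3$. In that event a valid choice exists, and every valid choice has error at most $\zeta$.

We now give an unbiased estimator with $\nu^2=O(\eta)$ in each case. Smoothness and $\ell_j(w_\circ)=0$ imply $|\ell_j^w(w_\circ)|\le1/2$.

(a) Take $a=\ell_j^w$ with $j$ uniform in $G_1$. Then $\nu^2\le2$.

(b) If $l=i$, the target is zero. Otherwise take $a=d(i,l)(\ell_j^w-\ell_{j'}^w)$, with $j$ uniform in $G_l\setminus G_i$ and $j'$ uniform in $G_i\setminus G_l$. Then $\nu^2\le20\eta^2$.

(c) Take $a=\ell_j^{w'}-\ell_j^w$ with $j$ uniform in $G_l$. Convexity gives $a(w)\le0\le a(w')$. So $a$ vanishes somewhere in $\mathcal W$, and $|a(w_\circ)|\le\|\nabla a\|_*$.

Let $w^*$ minimize $R_l$ on $\mathcal W$. By (4) and first-order optimality,
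$$\mathbb E\|\nabla\ell_j(w)-\nabla\ell_j(w^*)\|_*^2\le2\underline R_l(w),$$
and likewise for $w'$. Thus $\nu^2\le8(\underline R_l(w)+\underline R_l(w'))=O(\eta)$. ∎

### B.3 Convergence and Complexity

*Proof of Theorem 5.3.* In both cases below, the algorithm makes $O(mH^2)$ calls to Lemmas 5.1 and 5.2, each with fresh samples. Set $\delta_0=\delta/(CmH^2)$. With probability at least $1-\delta$ all calls succeed, and we work on this event.

For $w,u\in\mathcal W$, the quantities $R_i(w)-R_i(u)$ and $R_l(w)-R_l(u)$ differ by at most $|G_i\triangle G_l|/n$. Maximizing over $u$ gives
$$|\underline R_i(w)-\underline R_l(w)|\le2d(i,l).\tag{17}$$

**Stage 1, for $\varepsilon>1/n$.** We claim that each $l\in P_h$ ends with excess risk at most $10\eta_h$ and tangent error at most $(1+4h)\zeta_0\le\varepsilon$. This holds at the root.

By (17), a child starts with excess risk at most $20\eta_h+4\eta_h=24\eta_h$. Since $\varepsilon\le\eta_h$, inequality (8) shows that each run replaces a bound $r$ on the excess risk by $r/2+4\eta_h$. The successive bounds are $16\eta_h$, $12\eta_h$ and $10\eta_h$, so Lemma 5.2(c) applies each time. The level adds four tangent errors of size $\zeta_0$, which proves the claim.

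Since $\eta_H<2\varepsilon$, we conclude that $|\hat R_l^*-R_l^*|\le21\varepsilon$ for all $l\in P_H$.

**Stage 2, for $\varepsilon>1/n$.** The tangents have error at most $(1+H)\zeta_0\le\varepsilon$. The initial value of $\operatorname{gap}_F$ is at most $1+42\varepsilon\le22$. By (8), each run replaces a bound $r$ by $r/2+4\varepsilon$. As $2^{-(H+1)}<\varepsilon$, the final value is at most $30\varepsilon$.

Restoring the true minimal risks adds at most $42\varepsilon$. Every group is within $\eta_H$ of $P_H$, so by (17), passing to all groups adds at most $4\varepsilon$. Extending $\bar q$ by zeros gives $\operatorname{gap}(\bar w,\bar q)\le76\varepsilon$.

**Cost, for $\varepsilon>1/n$.** We have
$$1/\eta_h\le1/\varepsilon\le\min\{n,\eta_h/\varepsilon^2\}\le\mathcal C(\eta_h,\varepsilon),\qquad|P_h|\,\mathcal C(\eta_h,\varepsilon)\le\Phi(\varepsilon).$$
The iterations of Algorithm 1 in both stages therefore cost $O(H\Lambda\Phi(\varepsilon))$. The tangents at one level of one descent cost $O(D^2H^2\ln(1/\delta_0)\Phi(\varepsilon))$. There are $O(H)$ levels and $O(H)$ descents, which gives the stated bound.

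**The case $\varepsilon\le1/n$.** Use exact tangents, at a cost of $n|P|$ queries per epoch, and take $K=\lceil144\Lambda n\rceil$. By (7), $\lceil\log_2n\rceil$ runs with $S=1$ reduce a gap of $O(1)$ to $O(1/n)$. One further run with $S=\lceil(n\varepsilon)^{-1/2}\rceil$ reduces it to $O(\varepsilon)$. The cost is $O(|P|\Lambda H\sqrt{n/\varepsilon})$.

Apply this procedure to each $R_i$ alone, and let $\hat R_i^*$ be the exact risk of its output. Then apply it to $(R_i-\hat R_i^*)_{i\in[m]}$. The result has $\operatorname{gap}=O(\varepsilon)$. Since $\Phi(\varepsilon)\ge m\sqrt{n/\varepsilon}$, the total cost is $O(\Lambda H\Phi(\varepsilon))$. ∎
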